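# A Note on Exact Lifting with Several Randomly Perturbed Constraints

Claude

*Autonomous unpublished manuscript*

Padberg's method lifts a facet πx ≤ π₀ of a restricted zero-one polytope by solving one integer program per variable. With two constraints this is already NP-hard. We consider a fixed number of constraints whose nonnegative matrix has been perturbed at random by a relative amount σ. With high probability, the method can then be carried out exactly on the perturbed problem, for all right-hand sides, integral starting facets and lifting orders at once, in time polynomial in π₀, 1/σ and the input length. Under the same assumptions we recognize facets with small integral coefficients and approximate the best simultaneous lifting. A numerical example is included.

---

LET $A$ be an $m\times n$ matrix with nonnegative integral columns $a_j$, $j\in N=\{1,\dots,n\}$, and let $a_0$ be an integral vector with $a_j\le a_0$ for all $j$. Our subject is the polytope

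$$P_I=\operatorname{conv}\{x\in\{0,1\}^n \mid Ax\le a_0\}.\tag{1}$$

For $T\subset N$, write $P_I^T$ for the face of $P_I$ on which the variables of $T$ vanish. A *seed* is an inequality $\sum_{j\in N-T}\pi_jx_j\le\pi_0$, with $\pi_j\ge0$ and $\pi_0>0$, that is valid for $P_I^T$. A *lifting* of the seed is a vector $\alpha\in R_+^T$ such that

$$\sum_{j\in N-T}\pi_jx_j+\sum_{j\in T}\alpha_jx_j\le\pi_0$$

is valid for $P_I$.

Each order $j_1,\dots,j_t$ of $T$ determines a lifting. For $q=1,\dots,t$, put $N_q=(N-T)\cup\{j_1,\dots,j_{q-1}\}$ and compute

$$z_q=\max\Big\{\sum_{j\in N_q}\pi_jx_j\ \Big|\ \sum_{j\in N_q}a_jx_j\le a_0-a_{j_q},\ x\in\{0,1\}^{N_q}\Big\},\tag{$H_q$}$$

$$\pi_{j_q}=\pi_0-z_q.\tag{2}$$

Padberg's theorem [7] states that, if the seed is a facet of $P_I^T$, the resulting inequality is a facet of $P_I$, whatever the order. (See also reference 5.) It does not bound the work needed to solve the problems $(H_q)$.

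For $m=1$, Zemel [10] showed that a minimal cover inequality can be lifted in $O(n\pi_0)$ operations, and his recursion applies to any integral seed. For $m\ge2$, dynamic programming over the capacities takes time exponential in the length of the data. Lifting against all the rows has therefore been done approximately, as by Kaparis and Letchford [4]. The Proposition below confirms that exact lifting is NP-hard for $m=2$, even for a minimal cover and a single lifted variable.

In this note we show that, for fixed $m$ and polynomially bounded $\pi_0$, the difficulty is confined to exceptional *matrices*. We use the framework of smoothed analysis. Beier and Vöcking [1] and Röglin and Vöcking [8] proved that perturbed packing problems with a fixed number of rows are tractable, and Brunsch and Röglin [2] bounded all fixed moments of the number of Pareto optima. In those results the objective is not chosen in response to the perturbed matrix. In lifting it is: the objective of $(H_q)$ is computed from $A$, and a cutting-plane algorithm also selects $T$, the seed and the order after inspecting $A$. The known failure probabilities are too large to be summed over these exponentially many choices. We prove a bound that covers all of them simultaneously.

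Let $m\ge2$ and $e=(1,\dots,1,0)\in Z^m$. Call a set $y+Ze$, with $y\in Z^m$, a *line*. For a random vector $a\in Z^m$ define

$$\gamma(a)=\sum_{\text{lines }\ell}\ \max_{y\in\ell}\Pr\{a=y\}.$$

We assume that, for an integer $U\ge1$ and a number $\varphi\ge1$,

$$a_1,\dots,a_n\text{ are independent},\qquad \|a_j\|_\infty\le U,\qquad \gamma(a_j)\le\varphi/U.\tag{3}$$

For instance, take any integral matrix and add to each entry an independent uniform number from $\{0,\dots,D-1\}$. At most $(m-1)D^{m-1}$ lines meet the resulting cube, so $\gamma(a_j)\le(m-1)/D$. If $U$ bounds the perturbed entries and $D\ge\sigma U$, with $0<\sigma\le 1$, then (3) holds with $\varphi=m/\sigma$. Much less randomness also suffices. If we add only $\tau_je$ to column $j$, with the $\tau_j$ independent and uniform on $\{0,\dots,D-1\}$, then $\gamma(a_j)=1/D$. This perturbation has rank at most one and leaves the last row unchanged.

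Running times below omit a factor that is a fixed polynomial in the input length.

**THEOREM 1.** *There are an absolute constant $C$ and deterministic algorithms, correct on every input, with the following property. Let $m\ge2$ and let the nonnegative matrix $A$ satisfy (3). Then there is a function $\kappa(A)$ with*

$$\Pr\{\kappa(A)>2^\nu\}\le2^{-\nu^2},\qquad\nu=1,2,\dots,\tag{4}$$

*such that, with $K=2^m\kappa(A)\,n\varphi$, the following hold for every $a_0$ as in (1) and every $T$.*

*(a) For every integral seed and every order of $T$, the coefficients (2) are computed exactly in time $(K\pi_0)^{Cm}$. If the seed is a facet of $P_I^T$, the output is a facet of $P_I$.*

*(b) For every integral inequality whose left-hand coefficients have absolute value at most $M$, where $M\ge1$, validity for $P_I^T$ is decided in time $(KM)^{Cm}$. If the inequality is valid, the dimension of its face is found within the same bound. The case $T=\emptyset$ is included.*

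*(c) For every rational seed, every rational $\xi\in[0,1]^T$ and every rational $\varepsilon\in(0,1)$, a lifting $\beta$ is computed in time $(K/\varepsilon)^{Cm}$ such that $\beta\xi\ge\alpha\xi-\varepsilon\pi_0$ for all liftings $\alpha$.*

By (4), the expectation of $\kappa(A)^{Cm}$ is bounded by a function of $m$. For fixed $m$, the time bounds are thus polynomial in expectation, even when everything other than $A$ is chosen by an adversary who knows $A$.

Part (a) extends the polynomial bound for one row to any fixed number of perturbed rows. It covers all minimal cover inequalities and the cardinality facets constructed in reference 7, for which $\pi_0<n$. Part (b) allows the hypothesis of Padberg's theorem to be tested. Part (c) does not restrict the size of the seed's coefficients. Its output competes with every lifting order and with all simultaneous liftings in the sense of reference 9, although it need not be a facet.

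We begin the proof by describing the algorithm for $(H_q)$, a form of the dominance recursion of Nemhauser and Ullmann [6]. Put $d=m-1$, let $B$ consist of the first $d$ rows of $A$, and set

$$\lambda_j=2^na_{mj}+2^{j-1},\qquad j\in N.$$

Distinct zero-one vectors have distinct values of $\lambda x$. Moreover, $\lambda y<\lambda x$ implies that the last component of $Ay$ is at most that of $Ax$.

Let $R\subseteq N$ and $w\in Z^R$. Vectors and matrices are restricted to the index set under discussion, and a subscript shows the restriction when necessary. For $x,y\in\{0,1\}^R$, say that $y$ *beats* $x$ if

$$wy=wx,\qquad By\le Bx,\qquad\lambda y<\lambda x.$$

A vector that is not beaten is *efficient*. Let $E(R,w)$ be the set of efficient vectors.

**LEMMA 1.** *(i) For each $x\in\{0,1\}^R$ there is $y\in E(R,w)$ with $wy=wx$ and $Ay\le Ax$.*

*(ii) If $x\in E(R,w)$ and $S\subseteq R$, then $x_S\in E(S,w)$.*

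*(iii) Distinct members of $E(R,w)$ have distinct pairs $(wx,Bx)$.*

*Proof.* Beating is a strict partial order, so every vector is efficient or is beaten by an efficient one. This gives (i). If $y_S$ beat $x_S$, then $(y_S,x_{R-S})$ would beat $x$, which gives (ii). Of two vectors with the same pair $(wx,Bx)$, the one with smaller $\lambda x$ beats the other, which gives (iii). ∎

By (ii), $E(S\cup\{j\},w)$ is contained in $E(S,w)\times\{0,1\}$. It is obtained from this list by discarding the members beaten by other members, since each inefficient vector is beaten by an efficient one. Hence, if $|E(S,w)|\le G$ for all $S\subseteq R$, we can construct $E(R,w)$ with at most $4nG^2$ comparisons. By (i), a scan of $E(R,w)$ then maximizes $wx$ subject to $Ax\le a$, $x\in\{0,1\}^R$, for any right-hand side $a$.

The main step is to bound all these lists at once.

**THEOREM 2.** *Let $m\ge2$, let $A$ satisfy (3), with entries of either sign, and let $\nu\ge1$ be an integer. With probability at least $1-2^{-\nu^2}$, the bound*

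$$|E(R,w)|\le(2^{m+\nu}n\varphi M)^{114(m-1)}\tag{5}$$

*holds simultaneously for all integers $M\ge1$, all $R\subseteq N$ and all $w\in Z^R$ with $\|w\|_\infty\le M$.*

Fix $\nu$ and put $k=2d$. For each $M$ define

$$\Lambda=2^{m+\nu}n\varphi M,\qquad r=\lfloor U/\Lambda^{53}\rfloor.$$

Note that $\Lambda\ge8nM$. The following definitions and the next two lemmas concern only those $M$ for which $r\ge1$. Let $\mathbf 1$ be the all-ones vector in $Z^d$.

A *cluster* in $R$ is a subset of $E(R,w)$ on which $wx$ is constant and $g\le Bx\le g+r\mathbf 1$ for some fixed $g\in Z^d$. A set $J\subseteq R$ with $|J|=k$ is *critical* for $R$ if some cluster in $R$ contains $k+1$ vectors whose restrictions to $J$ are affinely independent. For given $M$ and $w$, this event depends only on the columns in $R$.

**LEMMA 2.** *Fix $M$, $R$, a $k$-element set $J\subseteq R$, and $w$ with $\|w\|_\infty\le M$. Conditional on any values of the columns in $R-J$, the probability that $J$ is critical for $R$ is at most $\Lambda^{-48d}$.*

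*Proof.* Put $S=R-J$. Condition on the columns in $S$ and also on the line containing $a_j$ for each $j\in J$. Then $\lambda_j$ is fixed for all $j\in R$. For $j\in J$ we have $a_j=\bar a_j+\tau_je$, where $\bar a_j$ is fixed and the integers $\tau_j$ are independent. Let $\gamma_j$ be the largest conditional probability of a value of $\tau_j$. As functions of the lines, the $\gamma_j$ are independent and have expectations $\gamma(a_j)\le\varphi/U$.

For $v\in Z$, $u\in\{0,1\}^J$ and $y\in Z^d$, define

$$f_{v,u}(y)=\min\{\lambda x\mid x\in\{0,1\}^R,\ wx=v,\ x_J=u,\ B_Sx_S\le y\},$$

with $\min\emptyset=\infty$. These functions are nonincreasing in $y$ and do not depend on $\tau$.

Suppose that $J$ is critical. Take vectors $x^0,\dots,x^k$ as in the definition, with $wx^i=v$ and $g\le Bx^i\le g+r\mathbf 1$. Write $u^i=x^i_J$ and $f_i=f_{v,u^i}$. Obtain $y^i$ by rounding each component of $g-B_Ju^i$ down to a multiple of $r$. Then

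$$y^i\le B_Sx^i_S\le y^i+2r\mathbf 1.\tag{6}$$

Renumber the vectors so that $\theta=f_0(y^0)$ is the smallest of the values $f_i(y^i)$.

We claim that $\lambda x^i<\theta$ for $i\ge1$. This is clear if $\theta=\infty$. Otherwise let $x$ attain $\theta$. Then $wx=v$ and $Bx\le y^0+B_Ju^0\le g\le Bx^i$. Also $x\ne x^i$, since $u^0\ne u^i$. As $x^i$ is efficient, $\lambda x^i<\lambda x=\theta$.

The claim and (6) give

$$f_i(y^i+2r\mathbf 1)<\theta\le f_i(y^i),\qquad i=1,\dots,k.$$

Put $\zeta^i=y^0+B_J(u^0-u^i)$. The vector $\zeta^i-y^i$ is the difference of two rounding errors, so its components lie between $-r$ and $r$. Consequently,

$$f_i(\zeta^i+3r\mathbf 1)<f_0(y^0)\le f_i(\zeta^i-r\mathbf 1),\qquad i=1,\dots,k.\tag{7}$$

We now fix $v$, $y^0$ and affinely independent $u^0,\dots,u^k$, and estimate the probability of (7). We have $\zeta^i=\bar\zeta^i+\omega_i\mathbf 1$, where $\bar\zeta^i$ is fixed and

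$$\omega_i=\sum_{j\in J}\tau_j(u_j^0-u_j^i).$$

Since $f_i$ is nonincreasing, two values of $\omega_i$ satisfying the $i$th condition of (7) differ by less than $4r$. So at most $4r$ integers satisfy it. By affine independence, the map $\tau\mapsto(\omega_1,\dots,\omega_k)$ is injective. Thus (7) has conditional probability at most $(4r)^k\prod_{j\in J}\gamma_j$.

There are at most $3nM$ values of $v$ and at most $2^{k(k+1)}$ choices of $u^0,\dots,u^k$. By (6), each component of $y^0$ is a multiple of $r$ in $[-nU-2r,\,nU]$. Since $r\le U$, there are at most $5nU/r$ such multiples. Summing over these choices and averaging over the lines, we obtain the bound

$$3nM\,2^{k(k+1)}\Big(\frac{5nU}{r}\Big)^d\Big(\frac{4r\varphi}{U}\Big)^{2d}
=3nM\Big(320\cdot16^d\,n\varphi^2\,\frac rU\Big)^d
\le\Big(\Lambda^5\frac rU\Big)^d\le\Lambda^{-48d}.$$

Here we used $960\cdot16^d\le2^{4m+6}\le2^{5(m+\nu)}$. ∎

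This probability is too large to exclude critical sets for all $R$ and $w$. It does, however, limit how many can be removed in succession. A *chain* in $R$ is a sequence of disjoint sets $J_1,\dots,J_\mu$ such that each $J_i$ is critical for

$$R_i=R-(J_1\cup\dots\cup J_{i-1}).$$

**LEMMA 3.** *With probability at least $1-2^{-\nu^2}$, the following holds for all $M$ with $r\ge1$, all $R$ with $|R|\ge\nu$ and all $w\in Z^R$ with $\|w\|_\infty\le M$: every chain in $R$ covers fewer than $|R|/8$ elements.*

*Proof.* Fix $M$, $R$, $w$ and disjoint $k$-element sets $J_1,\dots,J_\mu\subseteq R$. Put $s=|R|$ and suppose that $\mu k\ge s/8$. The conditions on $J_{i+1},\dots,J_\mu$ involve only the columns in $R_i-J_i$. Repeated use of Lemma 2 therefore shows that the sequence is a chain with probability at most $\Lambda^{-48d\mu}\le\Lambda^{-3s}$.

For given $M$ and $s$, there are at most $n^s$ sets $R$ and at most $(3M)^s$ vectors $w$. There are at most $n^s$ sequences, since a sequence is specified by labeling each element of $R$ with the index of its set or with zero. As $3n^2M/\Lambda^3\le2^{-\nu-2}M^{-2}$, the probability of failure is at most

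$$\sum_{M\ge1}\ \sum_{s\ge\nu}\big(2^{-\nu-2}M^{-2}\big)^s\le2\cdot2^{-\nu(\nu+2)}\sum_{M\ge1}M^{-2}\le2^{-\nu^2}.\qquad∎$$

*Proof of Theorem 2.* Assume the conclusion of Lemma 3, and fix $M$, $R$ and $w$. If $r=0$, then $U<\Lambda^{53}$, and Lemma 1(iii) gives $|E(R,w)|\le3nM(3nU)^d\le\Lambda^{55d}$. If $|R|\le\nu$, then $|E(R,w)|\le2^\nu\le\Lambda$. In the remaining case we construct a set $I\subseteq R$ such that

$$|E(R,w)|\le|E(I,w)|^2\qquad\text{and}\qquad|E(I,w)|\le\Lambda^{57d}.\tag{8}$$

Together these inequalities give (5).

Let $X$ be uniformly distributed on $E(R,w)$, and let $H$ denote entropy to the base 2. Order $R$ greedily, each time choosing a coordinate of $X$ with the largest entropy conditional on the coordinates already chosen. Write $X_{(i)}$ for the coordinate in position $i$, and put

$$h_i=H(X_{(i)}\mid X_{(1)},\dots,X_{(i-1)}).$$

Conditioning does not increase entropy, so the greedy choice gives $h_1\ge h_2\ge\cdots$. The chain rule gives $\sum_ih_i=H(X)=\log_2|E(R,w)|$.

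Divide $R$ into consecutive nonempty blocks $Q_0,\dots,Q_L$. The block $Q_0$ occupies the first $\nu$ positions, and for $l\ge1$ the block $Q_l$ occupies the positions in $(2^{l-1}\nu,\,2^l\nu]$. Only the last block may be incomplete, and $2^L\le2n$.

Put $I_0=Q_0$. To construct $I_l$, start from $I_{l-1}\cup Q_l$. As long as some subset of $Q_l$ is critical for the current set, delete that subset. Let $I_l$ be what remains, and put $I=I_L$.

The sets deleted at stage $l$ form a chain in $I_{l-1}\cup Q_l$, a set with between $\nu$ and $2^l\nu$ elements. By Lemma 3, the number of deleted elements is less than $2^l\nu/8\le|Q_{l-1}|/2$. Each of them has a value $h_i$ no larger than any value in $Q_{l-1}$. Their values therefore sum to at most half the total for $Q_{l-1}$. Summing over $l$, we see that the positions retained in $I$ have total value at least $H(X)/2$.

Now expand $H(X_I)$ by the chain rule in the same order. Each retained coordinate is conditioned on a subset of its former predecessors, so it contributes at least its value $h_i$. Hence $H(X_I)\ge H(X)/2$. By Lemma 1(ii), $X_I$ takes its values in $E(I,w)$, so $H(X_I)\le\log_2|E(I,w)|$. This proves the first inequality of (8).

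For the second, let $c_l$ be the largest size of a cluster in $I_l$. Clearly $c_0\le2^\nu$. Consider a cluster in $I_l$, with $l\ge1$, and restrict its members to $I_l\cap Q_l$. These restrictions have affine dimension at most $k-1$. Otherwise $k+1$ of them would be affinely independent on some $k$ coordinates, and those coordinates would form a critical set that had not been deleted.

An affine space of dimension at most $k-1$ projects injectively onto at most $k-1$ coordinates, so there are at most $2^{k-1}$ different restrictions. The members of the cluster that share a restriction project injectively onto a cluster in $I_{l-1}$. Indeed, their projections are efficient by Lemma 1(ii), and their values $wx$ and $Bx$ are all shifted by the same amounts. Thus $c_l\le2^{k-1}c_{l-1}$, and

$$c_L\le2^\nu(2n)^{k-1}\le\Lambda^{2d}.$$

Finally, $wx$ takes at most $3nM\le\Lambda$ values. The interval $[-nU,nU]$ is covered by at most $3nU/r\le6n\Lambda^{53}\le\Lambda^{54}$ intervals of length $r$ with integral endpoints. So $E(I,w)$ is a union of at most $\Lambda^{1+54d}$ clusters, and $|E(I,w)|\le\Lambda^{1+56d}\le\Lambda^{57d}$. ∎

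*Proof of Theorem 1.* Let $\kappa(A)=2^\nu$, where $\nu$ is the least positive integer for which (5) holds for all $M$, $R$ and $w$. Such an integer exists because $|E(R,w)|\le2^n$. Theorem 2 gives (4).

For every $R$ and every integral $w$ with $\|w\|_\infty\le M$, the recursion following Lemma 1 now constructs $E(R,w)$ in time $(KM)^{O(m)}$. It needs no knowledge of $\kappa(A)$ or $\varphi$.

(a) Suppose inductively that the inequality on $N_q$ is valid and has integral coefficients in $[0,\pi_0]$. This holds for the seed because the unit vectors are feasible. In $(H_q)$ the zero vector is feasible, and every feasible vector satisfies $Ax\le a_0$. Hence $z_q$ is an integer in $[0,\pi_0]$, and so is $\pi_{j_q}$. Validity is preserved by (2). Thus each $(H_q)$ is solved by scanning $E(N_q,\pi)$, with $M=\pi_0$. The facet assertion follows from Padberg's theorem.

(b) Put $R=N-T$ and write the inequality as $\pi x\le\pi_0$. A scan of $E(R,\pi)$ decides validity. If the inequality is valid, the scan also finds a member $x^0$ of

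$$F=\{x\in\{0,1\}^R\mid Ax\le a_0,\ \pi x=\pi_0\}$$

or shows that $F$ is empty. Given affinely independent $x^0,\dots,x^i\in F$, we show how to find a member of $F$ outside their affine hull whenever one exists. At most $n+1$ such rounds determine the dimension.

By Cramer's rule we can compute a basis of the space orthogonal to $x^1-x^0,\dots,x^i-x^0$ that consists of integral vectors $\rho$ with $\|\rho\|_\infty\le n!$. If $x\in F$ lies outside the affine hull, some basis vector satisfies

$$0<|\rho(x-x^0)|\le n\cdot n!<2^{n^2}.$$

This integer has fewer than $n^2$ prime divisors. Hence $\rho x\not\equiv\rho x^0\pmod p$ for one of the first $n^2$ primes $p$, each of which is $O(n^3)$.

For each basis vector $\rho$ and each of these primes, let $\rho'\in\{0,\dots,p-1\}^R$ be the residue of $\rho$, and put $w=np\,\pi+\rho'$. Since $0\le\rho'x<np$, the value $wx$ determines both $\pi x$ and $\rho'x$. By Lemma 1(i), if some $x\in F$ has $\rho x\not\equiv\rho x^0\pmod p$, then so does some member of $F\cap E(R,w)$. It therefore suffices to scan these lists. There are at most $n^3$ of them, and each has $\|w\|_\infty=O(n^4M)$.

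(c) We may assume that $t\ge1$ and, after scaling, that $\pi_0=1$. Put $\eta=\varepsilon/(2t+1)$ and $V_\alpha(x)=\pi x_{N-T}+\alpha x_T$. Start from $\alpha=0$ and repeat the following step $\lceil t^2/\eta^2\rceil$ times.

Find a zero-one point $x$ of $P_I$ that maximizes $V_\alpha$ to within $\eta$. If $V_\alpha(x)>1+\eta$, put $g=-x_T$. Otherwise record $\alpha$ and put $g=\xi$. Then replace $\alpha$ by $\alpha+(\eta/t)g$.

To find $x$, multiply the coefficients of $V_\alpha$ by $n/\eta$, round them down, and maximize exactly. Throughout the iteration $\|\alpha\|_\infty\le2t/\eta$, so the rounded coefficients are bounded by a polynomial in $n/\varepsilon$. This gives the stated running time.

Let $\alpha^*$ be a lifting that maximizes $\alpha^*\xi$. It lies in $[0,1]^T$, so initially $\|\alpha-\alpha^*\|_2^2\le t$. Since $\|g\|_2^2\le t$, a step with $g(\alpha^*-\alpha)>\eta$ decreases this squared distance by more than $\eta^2/t$. Not all the steps can do so. Every step with $V_\alpha(x)>1+\eta$ has $g(\alpha^*-\alpha)>\eta$, because $V_{\alpha^*}(x)\le1$. Hence some recorded $\alpha$ satisfies $\alpha\xi\ge\alpha^*\xi-\eta$.

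Choose the recorded $\alpha$ with the largest $\alpha\xi$, and put $\beta_j=\max\{0,\alpha_j-2\eta\}$. Then

$$\beta\xi\ge\alpha\xi-2t\eta\ge\alpha^*\xi-\varepsilon.$$

To see that $\beta$ is a lifting, take a zero-one point $x$ of $P_I$ and set $x_j=0$ wherever $\beta_j=0$. This preserves both feasibility and $V_\beta(x)$. If now $x_T=0$, the seed gives $V_\beta(x)\le1$. Otherwise $V_\beta(x)\le V_\alpha(x)-2\eta\le1$, since every recorded $\alpha$ has $V_\alpha\le1+2\eta$ on $P_I$. ∎

We next show that exceptional matrices must be allowed, unless P = NP.

*Proposition.* For arbitrary nonnegative matrices with $m=2$, computing (2) is NP-hard, even if $t=1$ and the seed is a minimal cover inequality. The tasks in (b), with $M\le n$, and in (c), with $1/\varepsilon\le2n$, are also NP-hard under Turing reductions.

*Proof.* Given positive integers $s_1,\dots,s_{2p}$ with sum $2c$, it is NP-complete to decide whether some $p$ of them have sum $c$ (reference 3, problem SP12). Put $n=2p+1$, $T=\{n\}$, and

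$$a_j=(s_j,\ 2c-s_j)\quad(j\le2p),\qquad a_n=(c-1,\ 2pc-c),\qquad a_0=(2c-1,\ 4pc-2c).$$

With $x_n=0$, the only infeasible zero-one vector is $x_1=\dots=x_{2p}=1$. So $\sum_{j\le2p}x_j\le2p-1$ is a minimal cover inequality and a facet of $P_I^T$. The constraints of $(H_1)$ are

$$\sum s_jx_j\le c,\qquad 2c\sum x_j-\sum s_jx_j\le2pc-c.$$

Adding them gives $\sum x_j\le p$. A vector with $\sum x_j=p$ is feasible exactly when $\sum s_jx_j=c$. Thus $\pi_n=p-1$ if the required subset exists, and $\pi_n\ge p$ otherwise. The two cases are also distinguished by testing the validity of $\sum_{j\le2p}x_j+px_n\le2p-1$ for $P_I$, or by solving (c) with $\xi=1$ and $\varepsilon=1/(4p)$. ∎

*Example.* To illustrate the recursion, take the two constraints

$$\begin{aligned}x_1+2x_2+3x_3+8x_4+5x_5+7x_6&\le13,\\ 8x_1+7x_2+9x_3+2x_4+12x_5+7x_6&\le26.\end{aligned}$$

The seed $x_1+x_2+x_3+x_4\le3$ is a facet of $P_I^{\{5,6\}}$. The efficient vectors on the first four variables have the following images.

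| $\pi x$ | $Ax$ |
|---|---|
| 0 | (0, 0) |
| 1 | (1, 8), (2, 7), (8, 2) |
| 2 | (3, 15), (9, 10), (10, 9) |
| 3 | (6, 24), (11, 17) |
| 4 | (14, 26) |

For $x_5$ the remaining capacity is $(8,14)$. The table gives $z_1=1$, so $\pi_5=2$. Using either row alone, or the linear relaxation of both rows, gives an optimal value of at least 2 and hence a coefficient of at most 1.

After $x_5$ is added, the efficient vectors of value 3 have images $(6,20)$, $(7,19)$, $(11,17)$ and $(13,14)$. None fits the capacity $(6,19)$ left by $x_6$, whereas $(3,15)$ does. So $z_2=2$, and we obtain the facet

$$x_1+x_2+x_3+x_4+2x_5+x_6\le3.$$

## NOTES

1. Smoothed analysis is due to Spielman and Teng [19]. For objectives fixed in advance, polynomial bounds on the number of Pareto optima were proved by Beier and Vöcking [11] for two criteria, and in references 18, 16 and 2 for more. The best of these bounds have far smaller exponents than (5), and references 18, 16 and 2 allow arbitrary solution sets. Theorem 2 adds uniformity in $w$ and $R$, and needs only one random number per column. We have not tried to optimize its constant.

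2. Several of the tools are borrowed. Guessing a few coordinates of a solution and exposing their random coefficients last, as in Lemma 2, follows the approach of references 1, 16 and 2. The comparison of $H(X_I)$ with the values $h_i$ is the usual step in the proof of Shearer's inequality [14]. The iteration in (c) is Polyak's switching subgradient method [17], and the use of small primes in (b) is standard fingerprinting. The Proposition adapts the classical reduction for the two-constraint knapsack problem [15].

3. The facets obtained belong to the polytope of the perturbed matrix. Parts (a) and (b) are polynomial in the numerical values of $\pi_0$ and $M$, and no bound polynomial in their logarithms is claimed. Some dependence on $M$ is necessary in Theorem 2, since $w_j=2^j$ makes every vector efficient.

4. Wolsey's extension of the method [20] also lifts variables fixed at one. Its subproblems are again zero-one programs on columns of $A$. For an integral seed and fixed $m$, Theorem 2 therefore bounds the work by a polynomial in $K$ and the largest absolute coefficient of the final inequality. That coefficient can be exponentially large, and Chen and Dai [13] proved this form of lifting NP-hard in the worst case even for $m=1$.

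5. For $m=1$ the matrix $B$ is empty, and Lemma 1(iii) gives $|E(R,w)|\le2nM+1$. The three algorithms are then polynomial in the input length and in $\pi_0$, $M$ and $1/\varepsilon$, respectively, without any perturbation. With unrestricted coefficients, recognizing facets is $D^p$-complete already for one row [12].

## ADDITIONAL REFERENCES

11. R. Beier and B. Vöcking, "Random Knapsack in Expected Polynomial Time," *J. Comput. System Sci.* **69,** 306–329 (2004).
12. R. Chen and H. Zhu, "The Complexity of Recognizing Facets for the Knapsack Polytope," arXiv:2211.03311.
13. W.-K. Chen and Y.-H. Dai, "On the Complexity of Sequentially Lifting Cover Inequalities for the Knapsack Polytope," arXiv:1811.10010.
14. F. R. K. Chung, R. L. Graham, P. Frankl, and J. B. Shearer, "Some Intersection Theorems for Ordered Sets and Graphs," *J. Combin. Theory Ser. A* **43,** 23–37 (1986).
15. B. Korte and R. Schrader, "On the Existence of Fast Approximation Schemes," in *Nonlinear Programming 4*, pp. 415–437, Academic Press, New York, 1981.
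16. A. Moitra and R. O'Donnell, "Pareto Optimal Solutions for Smoothed Analysts," *SIAM J. Comput.* **41,** 1266–1284 (2012).
17. B. T. Polyak, "A General Method of Solving Extremum Problems," *Soviet Math. Dokl.* **8,** 593–597 (1967).
18. H. Röglin and S.-H. Teng, "Smoothed Analysis of Multiobjective Optimization," *Proc. 50th IEEE Symposium on Foundations of Computer Science*, 681–690 (2009).
19. D. A. Spielman and S.-H. Teng, "Smoothed Analysis of Algorithms: Why the Simplex Algorithm Usually Takes Polynomial Time," *J. ACM* **51,** 385–463 (2004).
20. L. A. Wolsey, "Facets and Strong Valid Inequalities for Integer Programs," *Operations Research* **24,** 367–372 (1976).
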